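\documentclass[twoside,12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\dP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Poi}{\mathrm{Poi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Optimal rates for estimating the Sibuya index\\ from the rare variants of a Beta-coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a sample of size $n$ whose genealogy is the Beta$(\alpha,2-\alpha)$-coalescent, with $\alpha\in]0,1[$ and an unknown mutation rate. Let $K_n$ be the number of alleles, or of mutations, and let $K_{r,n}$ count those carried by $r$ individuals. As in the Ewens-Pitman model, the proportions $K_{r,n}/K_n$ converge to the Sibuya distribution of index $\alpha$. We determine the optimal rate at which $\alpha$ can be estimated from $K_n$ and the first $n^\tau$ counts, for sufficiently small $\tau>0$. It is $n^{-\alpha/2}$ if $\alpha\leq 2-\sqrt2$, and
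\[
n^{-(1-\alpha)/(2-\alpha)}(\log n)^{-2/(2-\alpha)}
\]
if $\alpha>2-\sqrt2$. In the second regime the ratio $K_{1,n}/K_n$ is not optimal. An explicit estimator, built from a Chebyshev polynomial and at most $\log n$ proportions, filters the fluctuations of the genealogy, attains the optimal rate and has a stable limit. The lower bound rests on a mixed Poisson approximation in total variation, valid for all $\alpha\in]0,1[$.
\end{abstract}

{\small\textbf{\textit{Keywords:}} Beta-coalescent; Ewens-Pitman model; frequency spectrum; minimax rate; Sibuya distribution; stable process}

\section{Introduction}

Let a sample of size $n$ contain $K_n$ types, of which $K_{r,n}$ are seen exactly $r$ times, and put $P_{r,n}=K_{r,n}/K_n$. Under the Ewens-Pitman model with $\alpha\in]0,1[$ and $\theta>-\alpha$ \citep{Pit06}, these proportions converge to the Sibuya weights
\[
p_\alpha(r)=\frac{\alpha(1-\alpha)^{(r-1)}}{r!},\qquad \sum_{r=1}^\infty p_\alpha(r)z^r=1-(1-z)^\alpha,
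\]
where $(a)^{(r)}$ is the rising factorial. \citet{BF26} proved that they fluctuate like the empirical distribution of $K_n$ independent draws from $p_\alpha$. They deduced that $\widehat\alpha_n=K_{1,n}/K_n$ estimates $\alpha$ with a Gaussian error of order $n^{-\alpha/2}$.

The same limit appears in population genetics, where $\alpha$ measures how unequal reproductive success is. In the $\Lambda$-coalescent \citep{Pit99,Sag99}, any $k$ given lineages out of $N$ merge at rate $\int x^{k-2}(1-x)^{N-k}\Lambda(dx)$. We take
\[
\Lambda=\mathrm{Beta}(\alpha,\beta),\qquad \alpha\in]0,1[,\qquad \beta=2-\alpha,
\]
which describes populations whose offspring distribution has tail index $\beta$ \citep{Sch03}. Mutations hit each lineage at rate $\rho>0$. We consider the two usual summaries of the sample. In the \emph{allele spectrum}, each mutation creates a new allele, and $K_{r,n}$ is the number of alleles carried by $r$ individuals. In the \emph{site spectrum}, $K_{r,n}$ is the number of mutations below the most recent common ancestor that are inherited by $r$ individuals. In both cases $K_n=\sum_rK_{r,n}$ and, by \citet{BBS07} and \citet{BBL14}, we have in probability
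\begin{equation}\label{LLN}
\lim_{n\to+\infty}\frac{K_n}{n^\alpha}=s=\frac{\rho(1-\alpha)\Gamma(3-\alpha)}{\alpha},\qquad \lim_{n\to+\infty}P_{r,n}=p_\alpha(r).
\end{equation}
Hence $\widehat\alpha_n$ remains consistent. Statistics of this kind are standard tools for inference on multiple mergers \citep{BBE13,Kos18}.

The accuracy of $\widehat\alpha_n$ is another matter, because all the counts depend on a single random tree. \citet{Ker12}, \citet{DKW14} and \citet{BDDK24} obtained stable limit laws for its total length, its external length, and any fixed number of its lengths of higher order. The relative fluctuations of the latter have order
\[
\eta_n=n^{1/\beta-1}=n^{-(1-\alpha)/(2-\alpha)}.
\]
As these authors observed, this exceeds the mutational noise $n^{-\alpha/2}$ precisely when $\alpha>\alpha_c=2-\sqrt2$. It leaves open whether $\eta_n$ is a true limit to inference, or whether the fluctuations of the tree can be filtered out by combining many counts. We are not aware of an earlier minimax bound for this problem.

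\begin{remark}
The likelihood is of little direct help here. For the allele spectrum it is given by a recursion \citep{DGP07}, it is not of Gibbs type, and $K_n$ is not sufficient for $\rho$ \citep{AMO26}.
\end{remark}

\subsection{Main result}

We show that $\eta_n$ can be beaten by a precise power of $\log n$, and that the first $n^\tau$ counts allow no further gain. Put
\[
\veps_n(\alpha)=\begin{cases} n^{-\alpha/2}&\text{if }\alpha\leq\alpha_c,\\ \eta_n(\log n)^{-2/\beta}&\text{if }\alpha>\alpha_c.\end{cases}
\]

\begin{thm}\label{main}
The following holds for the allele spectrum and for the site spectrum.
\begin{itemize}
\item[(i)] Let $\Theta$ be a compact subset of $]0,1[\times]0,+\infty[$, contained either in $\{\alpha\leq\alpha_c\}$ or in $\{\alpha>\alpha_c\}$. There is an estimator $\widetilde\alpha_n$, depending only on $\Theta$ and on the $P_{r,n}$ with $r\leq\log n$, such that
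\[
\lim_{A\to+\infty}\limsup_{n\to+\infty}\sup_{(\alpha,\rho)\in\Theta}\dP_{\alpha,\rho}\big(|\widetilde\alpha_n-\alpha|>A\veps_n(\alpha)\big)=0.
\]
In the first case one can take $\widetilde\alpha_n=\widehat\alpha_n$.
\item[(ii)] For every $\alpha\in]0,1[$ and $\rho>0$ there are $\tau>0$ and $C>0$ with the following property. Let $\cL_n(\alpha,\rho)$ be the law of $(K_n,K_{1,n},\ldots,K_{\lfloor n^\tau\rfloor,n})$. For each $h\in]0,1]$ there is a sequence $\rho_n\to\rho$ such that
\begin{equation}\label{lower}
\limsup_{n\to+\infty}\dtv\big(\cL_n(\alpha,\rho),\cL_n(\alpha+h\veps_n(\alpha),\rho_n)\big)\leq Ch.
\end{equation}
In particular, no estimator based on these counts has an error $o_\dP(\veps_n(\alpha))$ uniformly on a neighbourhood of $(\alpha,\rho)$.
\end{itemize}
\end{thm}

Part (ii) allows arbitrary measurable functions of polynomially many counts. It does not cover estimators that use the individual counts beyond $n^\tau$, or the linkage between sites.

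\subsection{Estimation of the parameter $\alpha$}

We now construct the estimator for $\Theta\subset\{\alpha>\alpha_c\}$. For $a\in]0,1[$, let $w_a$ be the Beta$(a/(1-a),1)$ distribution, and define polynomials $Q^a_r$ of degree $r$ by $Q_0^a=1$ and
\begin{equation}\label{defQ}
\sum_{r=1}^\infty Q_r^a(y)z^r=1-\big(1-y+y(1-z)^{a-1}\big)^{-1/(1-a)}.
\end{equation}
For an integer $m\geq1$, let $R_m$ be the polynomial of degree $2m-2$ such that
\[
R_m(\cos^2\phi)=\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^4.
\]
Define a polynomial $g_a$ and coefficients $b_r(a)$ by
\begin{equation}\label{defg}
g_a(y)=(1-y)R_m(y)+\frac{1-a}{a}\,y\frac{d}{dy}\big((1-y)R_m(y)\big)=\sum_{r=0}^{2m-1}b_r(a)Q_r^a(y).
\end{equation}
Finally, let $a$ be the projection of $\widehat\alpha_n$ on the smallest interval containing the values of $\alpha$ in $\Theta$, put $P_{0,n}=1$, and set
\begin{equation}\label{est}
\widetilde\alpha_n=a-\frac{a}{w_a(R_m)}\sum_{r=0}^{2m-1}b_r(a)P_{r,n},
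\end{equation}
where $w_a(R_m)=\int R_m\,dw_a$. For $m=1$ this is $\widehat\alpha_n$. If $K_n=0$, the estimators are given any value.

\begin{thm}\label{limit}
Let $\Theta\subset\,]\alpha_c,1[\times]0,+\infty[$ be compact, and take $m=\lfloor\tau\log n\rfloor$ with $\tau>0$ small enough, depending on $\Theta$. For both spectra, the estimator \eqref{est} satisfies Theorem \ref{main}(i), and for every $(\alpha,\rho)\in\Theta$
\[
\frac{m^{2/\beta}}{\eta_n}(\widetilde\alpha_n-\alpha)\underset{n\to+\infty}{\overset{\cL}{\longrightarrow}}\frac{\alpha(1-\alpha)}{2\log2}\left(\int_0^\infty\Big(\frac{\sin^4\sqrt x}{x}\Big)^\beta dx\right)^{1/\beta}\cS,
\]
where $\cS$ is the centered stable variable with L\'evy measure $\nu(dx)=\beta x^{-1-\beta}dx/\Gamma(\alpha)$ on $]0,+\infty[$.
\end{thm}

The limit does not involve $\rho$, and $\alpha$ may be replaced by $\widetilde\alpha_n$ in the normalization. Theorem \ref{limit} therefore yields asymptotic confidence intervals.

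The logarithm has a simple explanation. To first order, a change of $\alpha$ acts on the counts like a distortion of the number of ancestral lineages. This distortion is singular at the sampling time, where the true fluctuations vanish like $t^{1/\beta}$. A polynomial of degree $m$ resolves times of order $m^{-2}$, and the mutational noise makes degrees beyond the order $\log n$ useless. The pairing of polynomial filters with moment matching follows \citet{CL11} and \citet{WY19}. In our setting the nuisance is a stable process with a prescribed law, so the matching has to be carried out by moving its jumps.

\subsection{Organization of the paper}

Both theorems are proved in Section \ref{sec2}. Section \ref{sec3} lists some open questions. The appendix contains two deterministic lemmas, one on the polynomials $Q_r^a$ and one on quadrature with irregular nodes.

\section{Proof of Theorems \ref{main} and \ref{limit}}\label{sec2}

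Let $\Theta$ be any compact set of parameters. Positive constants $C$ and $c$ depend only on $\Theta$ and may change from line to line. All estimates are uniform on $\Theta$ and hold for large $n$. Let $2\leq D\leq n^\tau$ be an integer. Our error terms have the form $D^Cn^{-c}$, and $\tau$ is chosen last, so that they all tend to zero. We write $X\approx X'$ if the total variation distance between the laws of $X$ and $X'$ tends to zero.

Put $\kappa=1/(1-\alpha)$, $Q_r=Q_r^\alpha$ and $w=w_\alpha$, so that $w(dy)=(\kappa-1)y^{\kappa-2}dy$. Sizes larger than $D$ are pooled in a class denoted by $\infty$. Accordingly,
\[
I=\{1,\ldots,D,\infty\},\qquad Q_\infty=1-\sum_{r=1}^DQ_r,\qquad \bK=\Big(K_{1,n},\ldots,K_{D,n},K_n-\sum_{r=1}^DK_{r,n}\Big).
\]
Let $E$ be the space of polynomials of degree at most $D$, with the supremum norm on $[0,1]$, and let $E^*$ be its dual. Finite signed measures on $[0,1]$ are regarded as elements of $E^*$. Markov's inequality for polynomials gives $\|g'\|\leq2D^2\|g\|$ on $E$. For a possibly random $\lambda\in E^*$, we denote by $\Poi(\lambda)$ a vector whose coordinates are, given $\lambda$, independent Poisson variables with means $\lambda(Q_r)^+$, $r\in I$.

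We shall use four standard facts.
\begin{itemize}
\item[(F1)] If $X$ is a compensated sum of jumps and $1\leq p\leq2$, then $\E\sup|X|^p\leq C\,\E\sum|\Delta X|^p$, by the Burkholder-Davis-Gundy inequality.
\item[(F2)] Two products of Poisson laws, with means $\lambda_r$ and $\lambda'_r$, are at total variation distance at most $\sum|\lambda_r-\lambda_r'|$, and at most $(\sum(\lambda_r-\lambda'_r)^2/\lambda_r)^{1/2}$.
\item[(F3)] Let two sequences of marked point processes have intensities $a_t(x)$ and $a_t'(x)$ on time intervals $[0,t_n]$. If $\int_0^{t_n}\sum_x(\sqrt{a_t(x)}-\sqrt{a'_t(x)})^2dt$ tends to zero in probability under the first law, then their total variation distance tends to zero \citep[Section V.4]{JS03}.
\item[(F4)] Let independent vectors $X_i$ equal the $r$-th unit vector with probability $p_{i,r}$, and vanish otherwise. Put $\lambda_r=\sum_ip_{i,r}$. The law of $\sum X_i$ is within total variation distance $C\log(2+\sum\lambda_r)\sum_{i,r}p_{i,r}^2/\lambda_r$ of the product of the Poisson laws with means $\lambda_r$ \citep{Bar88}.
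\end{itemize}

\subsection{The block counting process}

Follow the blocks of the coalescent, starting from $n$ singletons. For the site spectrum all blocks are called active. For the allele spectrum a block is frozen at its first mutation, when it stops being active and becomes an allelic class \citep{DGP07}. For $k\geq2$, put $q_k=\beta\Gamma(k-\beta)/(\Gamma(\alpha)k!)$. These weights sum to one, and
\[
\varphi(z)=\sum_{k=2}^\infty q_kz^k=z+\kappa\big((1-z)^\beta-(1-z)\big),\qquad\sum_{j=1}^\infty jq_{j+1}=\kappa .
\]
Moreover $q_{j+1}=\nu_j(1+O(1/j))$, where $\nu_j=\nu([j,j+1[)$. Evaluating the Beta integral shows that mergers take the number of active blocks from $N$ to $N-j\geq1$ at rate $Nq_{j+1}\chi(N-j)$, where
\[
\chi(N)=\frac{\Gamma(N+1-\alpha)}{\Gamma(N)\Gamma(3-\alpha)}.
\]
We divide all rates in state $N$ by $\chi(N)$, which does not affect the spectra. Since $\chi(N)$ increases and $\chi(N)/N$ decreases, the new merger rates $\mu(N,j)$ and the new total mutation rate $f(N)$ satisfy
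\begin{equation}\label{rates}
(N-j)q_{j+1}\leq\mu(N,j)\leq Nq_{j+1},\qquad f(N)=\frac{\rho N}{\chi(N)}=(\kappa-1)sN^\alpha\big(1+O(1/N)\big).
\end{equation}
We set $f(0)=0$, and $f(1)=0$ for the site spectrum. The number $N_t$ of active blocks decreases by $j$ at rate $\bar\mu(N,j)=\mu(N,j)$, except that $\bar\mu(N,1)=\mu(N,1)+f(N)$ for the allele spectrum. By \eqref{rates},
\begin{equation}\label{drift}
\sum_{j=1}^\infty j\,|\bar\mu(N,j)-Nq_{j+1}|\leq f(N)+\sum_{j=1}^\infty j\min(j,N)q_{j+1}\leq CN^\alpha.
\end{equation}
Define
\[
u_t=ne^{-\kappa t},\qquad W_t=\frac{N_t}{u_t},\qquad\iota_t=(\kappa-1)su_t^\alpha,\qquad M(g)=\int_0^\infty f(N_t)g(e^{-t})dt.
\]
As $\alpha\kappa=\kappa-1$, replacing $f(N_t)$ by $\iota_t$ turns $M$ into $sn^\alpha w$. Let $L=n^{\alpha(1-\alpha)/4}$, and let $t_L$ be the time at which $u_t=L$. Let $\gamma=1-1/\beta-\gamma_0$, where the constant $0<\gamma_0\leq(1-1/\beta)/4$ will be fixed in Lemma \ref{L-linear}.

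\begin{lem}\label{L-good}
There is an event $\cG$ of probability at least $1-n^{-c}$ on which
\begin{equation}\label{good}
|W_t-1|\leq u_t^{-\gamma}\ \text{ for all }t\leq t_L,\qquad\int_{t_L}^\infty f(N_t)dt\leq L^{3/2}.
\end{equation}
On $\cG$ we have $\int_0^\infty|f(N_t)-\iota_t|dt\leq n^{\alpha-c}$, and $M(Q_r)\geq sn^\alpha w(Q_r)/2\geq n^\alpha D^{-C}$ for all $r\in I$.
\end{lem}

\begin{proof}
Let $\widetilde J$ be the compensated version of $n-N$, and let $\sigma$ be the exit time of $W$ from $[1/2,2]$. By \eqref{drift},
\begin{equation}\label{Wdec}
W_t=1-\int_0^t\frac{d\widetilde J_v}{u_v}+O(u_t^{\alpha-1}),\qquad t\leq\sigma\wedge t_L.
\end{equation}
Take $p\in]1,\beta[$ with $\gamma<1-1/p$. Since $\sum j^p\bar\mu(N,j)\leq CN$ and $1-\alpha\geq1-1/p$, (F1) gives
\[
\E\sup_{v\leq t\wedge\sigma}|W_v-1|^p\leq Cu_t^{1-p},\qquad t\leq t_L.
\]
We apply this on each of the intervals where $2^iL\leq u_t\leq2^{i+1}L$. The first bound in \eqref{good} then holds up to $\sigma\wedge t_L$, outside an event of probability at most $C\sum_{i\geq0}(2^iL)^{1-p+\gamma p}$, and it forces $\sigma>t_L$. Each state is visited at most once, so the integral in \eqref{good} has conditional mean at most $CL$ when $N_{t_L}\leq2L$. This gives the second bound. The remaining claims follow from \eqref{rates} and from $w(Q_r)=p_\alpha(r)\geq cr^{-2}$, see Lemma \ref{L-poly}(b).
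\end{proof}

\subsection{The sizes of the active blocks}

Let $V_r(t)$ be the proportion of active blocks in the class $r\in I$. For fixed $r$, its deterministic limit is described by \citet{MP23}. We need an error bound that is much smaller than the fluctuations of $W$.

\begin{lem}\label{L-sizes}
For all $t\leq t_L$,
\[
\E\Big[\sum_{r\in I}\big(V_r(t)-Q_r(e^{-t})\big)^2;\cG\Big]\leq\frac{D^Ce^{-t}}{u_t},\qquad\E[1-V_\infty(t);\cG]\leq D^Ce^{-t}.
\]
\end{lem}

\begin{proof}
On $\cG$, no merger with $j>N/2$ occurs before $t_L$. We may therefore suppress such mergers, and prove the bounds for the modified process with $\{t<\sigma\}$ in place of $\cG$.

Let $|z|=\varrho=1-1/D$. Denote by $\Phi_t$ and $\bar\Phi_t$ the averages of $z^{|B|}$ and $\varrho^{|B|}$ over the active blocks $B$. A merger of $k=j+1$ blocks changes $\Phi$ by
\[
\frac1{N-j}\Big(\prod_{i=1}^k\zeta_i-\Phi-\sum_{i=1}^k(\zeta_i-\Phi)\Big),
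\]
where the $\zeta_i$ are sampled without replacement from the numbers $z^{|B|}$. Comparison with sampling with replacement gives $|\E\prod\zeta_i-\Phi^k|\leq2\bar\Phi\min(1,k^2/N)$. The second absolute moment of the change is at most $Ck\bar\Phi/N^2$. A freeze produces a centered change, with second moment at most $C\bar\Phi/N^2$. We sum these estimates using \eqref{rates} and $\sum q_k\min(1,k^2/N)\leq CN^{-\beta/2}$. It follows that $\Phi$ has drift $\varphi(\Phi)-\Phi+O(\bar\Phi N^{-1/2})$, and that its predictable quadratic variation grows at rate $O(\bar\Phi/N)$.

Let $F_t(z)=\sum_{r\geq1}Q_r(e^{-t})z^r$. By Lemma \ref{L-poly}(a), $\partial_tF_t=(\varphi(z)-z)F_t'$. By \eqref{defQ}, $|F_t(z)|\leq F_t(|z|)\leq\kappa e^{-t}/(1-|z|)$. Cauchy's estimates then bound $F_t$, $F'_t$ and $F''_t$ by $D^Ce^{-t}$ on the disc of radius $\varrho$. Consider the process $F_{t-v}(\Phi_v)$ for $v\leq t\wedge\sigma$. It starts from $F_t(z)$, and it ends at $\Phi_t$ if $t<\sigma$. Its drift and the rate of its predictable quadratic variation are at most
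\begin{equation}\label{duhamel}
D^Ce^{-(t-v)}\bar\Phi_vu_v^{-1/2}\qquad\text{and}\qquad D^Ce^{-2(t-v)}\bar\Phi_vu_v^{-1}.
\end{equation}
First take $z=\varrho$, so that the process is nonnegative. Since $D^C\int_0^{t_L}u_v^{-1/2}dv\leq1$, Gronwall's lemma yields $\E[\bar\Phi_t;t<\sigma]\leq D^Ce^{-t}$. This implies the second claim, because $\varrho^D\geq1/4$. Next, insert this bound in \eqref{duhamel}, and use $\bar\Phi^2\leq\bar\Phi$ and Minkowski's inequality for the drift. We obtain
\[
\E\big[|\Phi_t-F_t(z)|^2;t<\sigma\big]\leq D^Ce^{-t}/u_t.
\]
Parseval's identity on $|z|=\varrho$ handles the classes $r\leq D$, and the Cauchy-Schwarz inequality handles the class $\infty$.
\end{proof}

\subsection{A mixed Poisson approximation}

\begin{lem}\label{L-Cox}
For both spectra, $\bK\approx\Poi(M)$.
\end{lem}

\begin{proof}
Given the tree, the coordinates of the site spectrum are independent Poisson variables with means $\int f(N_t)V_r(t)dt$. By Lemmas \ref{L-good} and \ref{L-sizes}, the expected distance on $\cG$ between such a mean and $M(Q_r)$ is at most
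\[
D^C\int_0^{t_L}u_t^{\alpha-1/2}dt+L^{3/2}\leq D^Cn^{\alpha/2-c}.
\]
The claim follows from (F2).

For the allele spectrum, label each freeze by the class of the frozen block. We introduce a second process, with the same mergers and the same freezing rate. At a freeze at time $t$, it draws the label $r\in I$ with probability $Q_r(e^{-t})$ and removes a uniform block of that class, or any block if there is none. By Lemma \ref{L-poly}(a), $Q_r(e^{-t})\geq D^{-C}e^{-t}\min(t,1)$ for $r\in I$. We use $(\sqrt x-\sqrt y)^2\leq(x-y)^2/y$ when $t\geq1/n$, and we bound the sum below by $2$ when $t<1/n$. Lemma \ref{L-sizes} gives
\[
\E\Big[\int_0^{t_L}f(N_t)\sum_{r\in I}\Big(\sqrt{V_r(t)}-\sqrt{Q_r(e^{-t})}\Big)^2dt;\cG\Big]\leq D^CL^{\alpha-1}\log n.
\]
By (F3), the two processes are close in total variation up to time $t_L$. Given $N_{t_L}$, the number of later freezes has the same law in both. In both, all the later labels equal $\infty$ with probability tending to one, since $D^CLe^{-t_L}=D^CL^{2-\alpha}n^{\alpha-1}$ tends to zero. Hence we may compute $\bK$ from the labels of the second process.

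Condition on the path of $N$ in that process. A jump from $N$ to $N-1$ at time $t$ is then a freeze with label $r$ with probability $\pi_NQ_r(e^{-t})$, independently of the other jumps, where $\pi_N=f(N)/\bar\mu(N,1)\leq CN^{\alpha-1}$. Let $\lambda_r$ be the sum of these probabilities. Its compensator is $M(Q_r)$, so
\[
\E\big[(\lambda_r-M(Q_r))^2\big]\leq\sum_{N=1}^n\pi_N^2\leq n^{\alpha-c}.
\]
In particular $\min_r\lambda_r\geq n^\alpha D^{-C}$ with probability tending to one. The bound in (F4) is then at most $D^Cn^{-c}$, and (F2) allows us to replace $\lambda_r$ by $M(Q_r)$.
\end{proof}

\subsection{A stable approximation}

Consider a Poisson random measure of atoms $(t,x)$ with intensity $u_tdt\,\nu(dx)$, and let $Z_t$ be the compensated sum of $x/u_v$ over its atoms $(v,x)$ with $v\leq t$. Since $u_t^{1-\beta}=\eta_n^\beta e^t$, we have for every bounded function $H\geq0$ with bounded support
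\begin{equation}\label{scale}
\int H\,dZ\overset{\cL}{=}\eta_n\Big(\int H(t)^\beta e^tdt\Big)^{1/\beta}\cS.
\end{equation}
Let $T=c_1\log n$, where $0<c_1\leq1/12$ is fixed below, and define elements of $E^*$ by
\[
\mathbf e_t(g)=\int_0^{e^{-t}}g\,dw,\qquad Y(g)=\int_{e^{-T}}^1Z_{-\log y}\,g(y)\,w(dy).
\]
Then $\|\mathbf e_t\|=e^{-(\kappa-1)t}$ and $Y=\int_0^T(\mathbf e_t-\mathbf e_T)dZ_t$. Moreover,
\begin{equation}\label{normY}
\E\|Y\|\leq C\eta_n\int_0^Te^{(1/\beta+1-\kappa)t}dt\leq C(\eta_n+n^{-\alpha/2}).
\end{equation}
Indeed, the integral is bounded if $\alpha\geq1/2$, while $\eta_ne^T\leq n^{-1/4}$ if $\alpha<1/2$. The next lemma is a quantitative form of the stable fluctuations of the block counting process, see \citet{Ker12} and \citet{LT15}. It uses one process $Z$ for two nearby parameters. Primes indicate quantities attached to $(\alpha',\rho')$.

\begin{lem}\label{L-linear}
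Let $(\alpha,\rho)$ and $(\alpha',\rho')$ belong to $\Theta$, with $\delta=|\alpha'-\alpha|\leq\veps_n(\alpha)$. For a suitable $c_1$, one can couple $N'$ with $Z$ so that, with probability tending to one,
\[
\Big\|\frac{M'}{s'n^{\alpha'}}-w_{\alpha'}+\alpha Y\Big\|\leq(\eta_n+n^{-\alpha/2})n^{-c}.
\]
\end{lem}

\begin{proof}
Start from atoms $(t,x,\zeta)$ with intensity $dt\,\nu(dx)d\zeta$. Those with $\zeta\leq u_t$ define $Z$. The chain $N'$ decreases by $j=\lfloor x\rfloor\geq1$ at those with $\zeta\nu_j\leq\bar\mu'(N'_{t-},j)$. Atoms with $\lfloor x\rfloor=j$ that are used by only one of the two processes occur at a rate bounded by
\[
|\bar\mu'(N',j)-N'q'_{j+1}|+|N'q'_{j+1}-u_tq_{j+1}|+u_t|q_{j+1}-\nu_j|.
\]
We split them into three families accordingly, and we stop when the first bound in \eqref{good} fails for $N'$.

The first term has first moment in $j$ at most $Cn^\alpha$, by \eqref{drift}. For fixed $p\in]1,\beta[$, the second has $p$-th moment at most $C(|N'-u_t|+u_t\delta)\leq Cn^{1-c}$, where $c$ depends on neither $p$ nor $\gamma_0$. The third has second moment at most $Cn$. So do the fractional parts of $x$, since $\int\min(1,x^2)\nu(dx)$ is finite. By (F1), the corresponding compensated sums have orders $n^\alpha$, $n^{(1-c)/p}$ and $n^{1/2}$ per unit of time. All three are $O(n^{1/\beta-c})$ if $p$ is close enough to $\beta$, because $\alpha\beta<1$ and $\beta<2$.

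On $[0,T]$ we have $1/u_t\leq n^{\kappa c_1-1}$ and $u'_t/u_t=1+O(\delta\log n)$. Hence \eqref{Wdec} gives
\[
\sup_{t\leq T}|W'_t-1+Z_t|=O_\dP(\eta_nn^{Cc_1-c}),\qquad\sup_{t\leq T}|Z_t|=O_\dP(\eta_nn^{Cc_1}).
\]
By \eqref{rates} and \eqref{good}, on the same interval,
\[
f'(N'_t)=\iota'_t\big(1+\alpha'(W'_t-1)+O(\eta_n^{3/2}n^{Cc_1})\big).
\]
Replacing $\alpha'$ and $w_{\alpha'}$ by $\alpha$ and $w$ in the linear term costs $O(\delta\sup|Z|)$. Thus the contribution of $[0,T]$ has the required accuracy once $c_1$ is small enough, and this choice does not depend on $\gamma_0$.

By \eqref{good}, the times $t>T$ contribute an error of at most
\[
Cn^{-\alpha}\big(\max(1,u_T^{\alpha-\gamma})\log n+L^{3/2}\big).
\]
Here $L^{3/2}\leq n^{3\alpha/8}$. If $\alpha-\gamma\leq\alpha/4$, the whole error is at most $n^{-\alpha/2-c}$. Otherwise $n^{-\alpha}u_T^{\alpha-\gamma}\leq\eta_nn^{\gamma_0-\alpha c_1/4}$, and it suffices to take $\gamma_0\leq\alpha c_1/8$ on $\Theta$.
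\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{main}(i) and Theorem \ref{limit}]
Put $K_{0,n}=K_n$, $p_\alpha(0)=1$ and
\[
X_r=\frac{K_{r,n}}{sn^\alpha}-p_\alpha(r).
\]
Lemmas \ref{L-Cox} and \ref{L-linear}, together with \eqref{normY}, show that $X_0$ and $X_1$ are $O_\dP(\eta_n+n^{-\alpha/2})$. The same then holds for $\widehat\alpha_n-\alpha$, which settles the case $\alpha\leq\alpha_c$.

Assume now that $\Theta\subset\{\alpha>\alpha_c\}$, so that $n^{-\alpha/2}\leq\eta_nn^{-c}$ and $\kappa>2$. Take $D=2m$. The same lemmas provide a coupling in which
\begin{equation}\label{Xr}
\max_{0\leq r\leq D}|X_r+\alpha Y(Q_r)|=O_\dP(\eta_nn^{-c}),\qquad\|Y\|=O_\dP(\eta_n),\qquad a-\alpha=O_\dP(\eta_n).
\end{equation}
Write $\kappa_a=1/(1-a)$. The definition \eqref{defg} says that
\[
G_a(y)=\int_0^yg_a\,dw_a=y^{\kappa_a-1}(1-y)R_m(y).
\]
In particular $w_a(g_a)=0$. By Lemma \ref{L-poly}(b), $\sum_rb_r(a)p_\alpha(r)$ is the integral of $g_a$ against the Beta$(\alpha\kappa_a,(1-\alpha)\kappa_a)$ distribution. Its derivative in $\alpha$ at $\alpha=a$ equals
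\[
\kappa_a\int g_a(y)\log\frac{y}{1-y}\,w_a(dy)=-\kappa_a\int_0^1\frac{G_a(y)}{y(1-y)}dy=-\frac{w_a(R_m)}a.
\]
Its second derivative is $O(\|g_a\|)=O(m^2)$. By Lemma \ref{L-poly}(e), the coefficients $b_r(a)$ and their derivatives in $a$ are at most $C^m$. It follows from \eqref{Xr} that
\[
\sum_rb_r(a)\frac{K_{r,n}}{sn^\alpha}=-\frac{\alpha-a}{a}w_a(R_m)-\alpha Y(g_\alpha)+O_\dP(C^m\eta_nn^{-c}).
\]

With $x=m^2(1-y)$, we have $0\leq R_m(y)\leq\min(1,x^{-2})$, and $R_m(y)$ tends to $\sin^4\sqrt x/x^2$ for fixed $x$. Dominated convergence on $y\geq1/2$, together with $R_m\leq4m^{-4}$ on $y\leq1/2$, gives
\begin{align}
\lim_{m\to+\infty}m^2w(R_m)&=(\kappa-1)\int_0^\infty\frac{\sin^4\sqrt x}{x^2}dx=2(\kappa-1)\log2,\label{lim1}\\
\lim_{m\to+\infty}m^{2\beta+2}\int_{e^{-T}}^1\frac{G_\alpha(y)^\beta}{y^2}dy&=\int_0^\infty\Big(\frac{\sin^4\sqrt x}{x}\Big)^\beta dx,\label{lim2}
\end{align}
uniformly on $\Theta$. Since $\kappa>2$, the boundary term $\mathbf e_T(g_\alpha)Z_T$ in $Y(g_\alpha)$ is $O_\dP(\eta_nn^{-c})$. We substitute in \eqref{est}, and we choose $\tau$ so small that the factor $C^m$ is absorbed by a power of $n$. This leads to
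\[
\widetilde\alpha_n-\alpha=\frac{\alpha^2}{w(R_m)}\int_0^TG_\alpha(e^{-t})dZ_t+O_\dP(\eta_nn^{-c}).
\]
Both claims now follow from \eqref{scale}, \eqref{lim1}, \eqref{lim2} and $\alpha^2/(\kappa-1)=\alpha(1-\alpha)$.
\end{proof}

\subsection{A smoothing lemma}

When $\alpha>\alpha_c$, the error in Lemma \ref{L-linear} may be far larger than the Poisson noise, so it could carry information on $\alpha$. We rule this out by showing that $M$ may be blurred, at a scale only slightly below its fluctuations, without changing the law of the counts. The use of approximate shifts at many scales is in the spirit of \citet{DF13}.

Let $U$ be uniform on the unit ball of $E^*$ and independent of everything else. The intersection of this ball with its translate by $v$ contains a ball of radius $1-\|v\|/2$. Therefore
\begin{equation}\label{ball}
\dtv(U,U+v)\leq D\|v\|.
\end{equation}

\begin{lem}\label{L-smooth}
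For every fixed $c_2\in]0,1]$, if $\tau$ is small enough, then $\Poi(M)\approx\Poi(M+n^{\alpha-c_2}\eta_nU)$.
\end{lem}

\begin{proof}
In this proof the constants may also depend on $c_2$.

\emph{Step 1: cutting out a piece of the path.} Let $t_0\leq\log(8D^2)$ and $n^{-1/2}\leq\Delta_0\leq\eta_nn^{-c_2/2}$. We claim that there is a coupling of two copies $M$ and $M^\circ$ such that, with probability at least $1-D^Cn^{-c}$,
\begin{equation}\label{cut}
\|M^\circ-M+(\kappa-1)sn^\alpha\Delta_0\mathbf e_{t_0}\|\leq D^C\Delta_0n^{\alpha-c}.
\end{equation}
Put $c_3=c_2/20$. Draw $t$ uniformly in $[t_0,t_0+n^{-c_3}]$ and $\Delta$ uniformly in $[\Delta_0,\Delta_0(1+n^{-c_3})]$, independently of each other and of $N$. Set $N^\circ_v=N_v$ for $v<t$ and $N^\circ_v=N_{v+\Delta}$ for $v\geq t$. If $M^\circ$ is computed from $N^\circ$, then
\[
M^\circ(g)-M(g)=-\int_t^{t+\Delta}f(N_v)g(e^{-v})dv+\int_{t+\Delta}^\infty f(N_v)\big(g(e^{\Delta-v})-g(e^{-v})\big)dv.
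\]
On $\cG$, replacing $f(N_v)$ by $\iota_v$ changes the right-hand side by at most $D^C\Delta_0n^{\alpha-c}\|g\|$. After this replacement it equals $(e^{-(\kappa-1)\Delta}-1)sn^\alpha\mathbf e_t(g)$. This gives \eqref{cut}. To finish the step, it is enough to show that $\dtv(N,N^\circ)\leq D^Cn^{-c}$.

The process $N^\circ$ is the chain with one forced transition at time $t$. From state $N$, this transition has size $j$ with probability $k_N(j)=\dP(N_\Delta=N-j\,|\,N_0=N)$. For $j\leq N/2$, the mean holding time at $N-j$ is at most $C/N$, so that
\[
k_N(j)\leq\frac{Cn^{c_3}}{\Delta_0N}.
\]
Call a transition at a time $v\in[t_0,t_0+n^{-c_3}]$ regular if it starts from $N\in[u_v/2,2u_v]$ and its size satisfies $1\leq j\leq n^{1+c_3}\Delta_0$. Note that $u_v\geq nD^{-C}$, so $j\leq N/2$ for such a transition. The forced transition has mean size at most $Cn\Delta_0$. By Lemma \ref{L-good} and the bound on $k_N(0)$, it is regular with probability at least $1-D^Cn^{-c}$.

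Let $R$ be the sum of $n^{c_3}k_N(j)/\bar\mu(N,j)$ over the regular jumps of the path $N$. By the compensation formula and the Markov property, the law of $N^\circ$ dominates $R$ times the law of $N$. The compensator of $R$ is at most $1$, and its mean is the probability that the forced transition is regular. By \eqref{rates}, each term of $R$ is at most
\[
D^Cn^{5c_3}n^{\beta-1}\Delta_0^\beta\leq D^Cn^{-c_2/4}.
\]
This also bounds the variance of $R$ minus its compensator. Hence $\dtv(N,N^\circ)\leq\E|1-R|\leq D^Cn^{-c}$.

\emph{Step 2: all directions are available.} If $g\in E$ and $\|g\|=1$, then $|g|\geq1/2$ on a subinterval of $[0,1]$ of length $1/(4D^2)$. Integrating over its upper half shows that $|\mathbf e_t(g)|\geq D^{-C}$ for some $t\leq\log(8D^2)$. By duality and Carath\'eodory's theorem, every $v\in E^*$ is a linear combination of at most $D+2$ such functionals $\mathbf e_t$, with coefficients bounded by $D^C\|v\|$.

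\emph{Step 3: descending the scales.} Let $0<c_4\leq(1-\alpha)/6$ be at most half of the exponent $c$ in Step 1, and put $h_k=n^{\alpha-c_2-kc_4}\eta_n$. Suppose that $h_k>n^{\alpha/2-c_4}$ and $\|v\|\leq h_k$. By Step 2, $v$ is a sum of at most $D+2$ terms $\pm(\kappa-1)sn^\alpha\Delta_0\mathbf e_{t_0}$, with $0\leq\Delta_0\leq D^Ch_kn^{-\alpha}$.

Translation by one such term changes the law of $M+h_{k+1}U$ by at most $D^Cn^{-c_4}$. If $\Delta_0\leq h_kn^{-\alpha-2c_4}$, this follows from \eqref{ball}. Otherwise $\Delta_0$ lies in the range of Step 1, and it follows from \eqref{cut} and \eqref{ball}. The sign does not matter, since total variation is invariant under translation. By the triangle inequality, translation by $v$ also costs at most $D^Cn^{-c_4}$. We now take $v=h_kU'$, where $U'$ is an independent copy of $U$, and we use \eqref{ball} once more:
\[
M+h_{k+1}U\approx M+h_{k+1}U+h_kU'\approx M+h_kU'.
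\]
After a bounded number of steps we reach $h_k\leq n^{\alpha/2-c_4}$. At that scale, $\Poi(M+h_kU)\approx\Poi(M)$ by (F2) and Lemma \ref{L-good}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\Theta$ be a compact neighbourhood of $(\alpha,\rho)$. Put $D=\lfloor n^\tau\rfloor$, $\delta=h\veps_n(\alpha)$ and $\alpha'=\alpha+\delta$. Let $B$ be the linear map of $E$ sending $Q_r^\alpha$ to $Q_r^{\alpha'}$ for $0\leq r\leq D$. By Lemma \ref{L-poly}(c), $\|B-\mathrm{Id}\|\leq CD^4\delta$. Lemma \ref{L-Cox} gives $\bK\approx\Poi(M)$ and $\bK'\approx\Poi(M'\circ B)$.

\emph{The case $\alpha\leq\alpha_c$.} Choose $\rho'=\rho_n$ so that $s'n^{\alpha'}=sn^\alpha$. We couple both chains with the same process $Z$. By Lemma \ref{L-linear} and \eqref{normY}, with probability tending to one,
\[
M'(BQ_r)-M(Q_r)=sn^\alpha\big(p_{\alpha'}(r)-p_\alpha(r)\big)+O(D^Cn^{\alpha/2-c}),\qquad r\in I,
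\]
where $p_\alpha(\infty)=(1-\alpha)^{(D)}/D!$. Since $|\partial_\alpha\log p_\alpha(r)|\leq C\log(2\min(r,D))$, we have
\[
\sum_{r\in I}\frac{(p_{\alpha'}(r)-p_\alpha(r))^2}{p_\alpha(r)}\leq C\delta^2.
\]
Now \eqref{lower} follows from (F2) and Lemma \ref{L-good}.

\emph{The case $\alpha>\alpha_c$.} Let $d$, $\ell$ and the intervals $J_i$ be as in Lemma \ref{L-quad}. By Lemma \ref{L-poly}(b), $w_{\alpha'}\circ B$ agrees on $E$ with the Beta$(\alpha'\kappa,(1-\alpha')\kappa)$ distribution. We can therefore choose $\rho'=\rho_n$ so that, as elements of $E^*$,
\[
s'n^{\alpha'}w_{\alpha'}\circ B=sn^\alpha\Big(\frac{1-y}{y\sinh^2(1/d)}\Big)^{-\kappa\delta}w(dy).
\]
Then $\rho_n=\rho+O(\delta\log n)$, and the right-hand side equals $sn^\alpha(w-\kappa\delta\ell)$ up to an error of norm at most $n^{\alpha-c}\eta_n$.

Let $h_0=n^{\alpha-c_2}\eta_n$. We take $c_2$ smaller than the exponents $c$ in this error, in Lemma \ref{L-linear}, in $\delta\leq n^{-c}$ and in \eqref{trunc} below. By \eqref{ball}, the corresponding errors may be dropped in the presence of $h_0U$. We apply Lemma \ref{L-smooth} to both parameters. The variable $h_0'U\circ B$ is uniform on a body lying between two centered balls of radii $h_0(1\pm D^Cn^{-c})$, so it may be replaced by $h_0U$. Using Lemma \ref{L-linear} and \eqref{normY}, we arrive at
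\begin{align}
\bK&\approx\Poi\big(sn^\alpha(w-\alpha Y)+h_0U\big),\label{red1}\\
\bK'&\approx\Poi\big(sn^\alpha(w-\alpha Y-\kappa\delta\ell)+h_0U\big).\label{red2}
\end{align}

It remains to hide $\kappa\delta\ell$ in $\alpha Y$. For each $J_i\subset[0,T]$, consider the atoms defining $Z$ whose times lie in $J_i$. Let $x_i$ and $x_i^*$ be their largest and second largest sizes, and let $t_i$ be the time of the largest. For the other indices, fix any $t_i\in J_i$. Lemma \ref{L-quad} provides weights $a_i$ for these nodes. To make the weights measurable, we first round the finitely many random nodes to a finite grid of mesh at most $1/n$ in their intervals. This changes each $\mathbf e_{t_i}$ by $O(1/n)$, an error that may be dropped as above.

By \eqref{quad1}, replacing $\ell$ by $\sum a_i\mathbf e_{t_i}$ in \eqref{red2} changes each Poisson mean by $O(n^{\alpha-1})$, which is harmless by (F2). The second bound in \eqref{quad2} gives
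\begin{equation}\label{trunc}
\Big\|\sum_ia_i\mathbf e_{t_i}-\sum_{J_i\subset[0,T]}a_i(\mathbf e_{t_i}-\mathbf e_T)\Big\|\leq C\sqrt d\,T^2e^{-(\kappa-1)T}\leq n^{-c}.
\end{equation}
The atom $(t_i,x_i)$ contributes $x_i(\mathbf e_{t_i}-\mathbf e_T)/u_{t_i}$ to $Y$. Hence, up to a vanishing error, \eqref{red2} is obtained from \eqref{red1} by adding $\kappa\delta a_iu_{t_i}/\alpha$ to each $x_i$.

Given the times $t_i$ and all the other atoms, the $x_i$ are independent Pareto variables on $]x_i^*,+\infty[$. Their densities are decreasing and bounded by $\beta/x_i^*$. The shifts therefore cost at most $C\delta\sum|a_i|u_{t_i}/x_i^*$ in total variation. The intensity of the atoms is a product measure, so the $x_i^*$ are independent of the $t_i$, and
\[
\E[1/x_i^*]=C\Big(\int_{J_i}u_tdt\Big)^{-1/\beta}.
\]
Finally, $u_t^{1-1/\beta}=e^{-t/\beta}/\eta_n$. The first bound in \eqref{quad2} yields
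\[
\dtv(\bK,\bK')\leq\frac{C\delta}{\eta_n}\E\Big[\sum_i|a_i|e^{-t_i/\beta}|J_i|^{-1/\beta}\Big]+o(1)\leq\frac{C\delta d^{2/\beta}}{\eta_n}+o(1)\leq Ch+o(1).
\]
This proves \eqref{lower}. An estimator with uniform error $o_\dP(\veps_n(\alpha))$ would separate the two laws in \eqref{lower} for every $h$, which is impossible when $Ch<1$.
\end{proof}

\section{Conclusion}\label{sec3}

For Beta-coalescents, and among estimators based on $K_n$ and the first $n^\tau$ counts, the ratio $K_{1,n}/K_n$ has the optimal order when $\alpha\leq2-\sqrt2$. Beyond this value the fluctuations of the tree dominate, and their effect can be reduced by a factor of order exactly $(\log n)^{2/\beta}$.

A first question is whether the lower bound holds for the complete spectrum. We expect that it does, but Lemma \ref{L-sizes} loses a power of $D$ and our argument does not reach the large blocks. A second question is the best constant. The error in Theorem \ref{limit} decreases as $\tau$ grows, and we have optimized neither $\tau$ nor the polynomial $R_m$. A third question concerns full sequence data. These record which mutations occur together, and they may permit faster rates when $\alpha$ is close to $1$.

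\appendix
\section{}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{The polynomials $Q_r$}

The branching process in (a) below is well known in the study of Beta-coalescents \citep{BBS07,Hen15}.

\begin{lem}\label{L-poly}
The polynomial $Q_r=Q_r^\alpha$ has degree $r$, and the following holds.
\begin{itemize}
\item[(a)] Let each individual split at rate one into $k$ individuals with probability $q_k$. Starting from one individual, the population at time $t$ has law $(Q_r(e^{-t}))_{r\geq1}$. In particular $cr^{-4}e^{-t}\min(t,1)\leq Q_r(e^{-t})\leq1$.
\item[(b)] For $\alpha'\in]0,1[$ and $r\geq1$, the integral of $Q_r$ against the Beta$(\alpha'\kappa,(1-\alpha')\kappa)$ distribution is $p_{\alpha'}(r)$.
\item[(c)] The linear map $B$ of $E$ with $BQ_r^\alpha=Q_r^{\alpha'}$ satisfies $\|B-\mathrm{Id}\|\leq\exp(CD^4|\alpha'-\alpha|)-1$.
\item[(d)] We have $|Q_r(y\zeta)|\leq C$ for all integers $r\geq0$, all $y\in[0,1]$ and all complex $\zeta$ with $|\zeta-1|\leq c$.
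\item[(e)] If $g$ has degree $k\geq1$, its coordinates in the basis $(Q_r^\alpha)$ and their derivatives in $\alpha$ are at most $C^k\|g\|$.
\end{itemize}
\end{lem}

\begin{proof}
Put $x=(1-z)^{\alpha-1}-1$ and $\psi_x(y)=(1+yx)^{-\kappa}$, so that \eqref{defQ} reads
\begin{equation}\label{psi}
\psi_x(y)=1-\sum_{r=1}^\infty Q_r(y)z^r.
\end{equation}
Since $x=(1-\alpha)z+O(z^2)$, the degree of $Q_r$ is $r$.

(a) The function $F_t=1-\psi_x(e^{-t})$ solves $\partial_tF_t=\varphi(F_t)-F_t$ with $F_0=z$, which identifies it as the generating function of the population. We have $Q_1(y)=y$. For $r\geq2$, the histories with a single split give $Q_r(e^{-t})\geq q_r\int_0^te^{-(t-v)-rv}dv$.

(b) By Euler's integral, the mean of $\psi_x$ under this distribution is $(1+x)^{-\alpha'\kappa}=(1-z)^{\alpha'}$.

(c) For fixed small $z$, we have
\[
\partial_\alpha\psi_x(y)=\kappa^2\Big(\frac{y(1+x)}{1+yx}\log(1+x)-\log(1+yx)\Big)\psi_x(y).
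\]
For $b\in[0,1]$, define $H_bg(y)=-\int_0^1g'(b+v(y-b))v^{\kappa-1}dv$. Direct integration gives $H_b\psi_x=x\psi_x/(1+bx)$. Hence $\partial_\alpha\psi_x=\mathcal A\psi_x$, where
\[
\mathcal Ag(y)=\kappa^2\Big(y-\frac{y(1-y)}{\kappa}\frac{d}{dy}\Big)\int_0^1H_bg(y)db-\kappa^2\int_0^yH_bg(y)db.
\]
Extracting the coefficient of $z^r$ gives $\partial_\alpha Q_r=\mathcal AQ_r$. On $E$ we have $\|\mathcal Ag\|\leq C(\|g'\|+\|g''\|)\leq CD^4\|g\|$, and Gronwall's lemma concludes.

(d) For $|z|<1$, we have $|1+x|\geq1/2$ and $|\arg(1+x)|\leq(1-\alpha)\pi/2$. Thus $\mathrm{Re}(1+yx)\geq c(1+y|x|)$ for $y\in[0,1]$. It follows that $\mathrm{Re}(1+y\zeta x)\geq c$ if $\zeta$ is close enough to $1$. The left-hand side of \eqref{psi} at $y\zeta$ is then bounded on the unit disc, and so are its coefficients.

(e) The coefficients of $g$ in the monomial basis are at most $C^k\|g\|$. Substituting $z=1-(1+x)^{-\kappa}$ in \eqref{psi}, we find for $i\geq1$ that
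\[
\binom{-\kappa}{i}y^i=-\sum_{r=1}^iQ_r(y)\,[x^i]\big(1-(1+x)^{-\kappa}\big)^r,
\]
where $[x^i]$ extracts the coefficient of $x^i$. The binomial coefficient has modulus at least $1$ when $\mathrm{Re}\,\kappa\geq1$. Cauchy's estimates in $x$ and in $\kappa$ give the result.
\end{proof}

\subsection{A quadrature formula with irregular nodes}

\begin{lem}\label{L-quad}
There is a constant $A\geq2$ with the following property. Put $d=A\log n$. For $i\geq0$, let $J_i$ be the image of $[i/(Ad),(i+1)/(Ad)[$ under $\xi\mapsto2\log\cosh\xi$, and define
\[
\ell(g)=\int_0^1g(y)\log\Big(\frac{1-y}{y\sinh^2(1/d)}\Big)w(dy).
\]
For every choice of $t_i\in J_i$, there are real numbers $a_i$ such that
\begin{equation}\label{quad1}
\Big|\ell(Q_r)-\sum_ia_i\mathbf e_{t_i}(Q_r)\Big|\leq\frac1n\qquad\text{for all }r\in I,
\end{equation}
\begin{equation}\label{quad2}
\sum_i|a_i|e^{-t_i/\beta}|J_i|^{-1/\beta}\leq Cd^{2/\beta},\qquad\sum_i\frac{|a_i|}{(1+t_i)^2}\leq C\sqrt d.
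\end{equation}
\end{lem}

\begin{proof}
Write $t=2\log\cosh\xi$ and $y=e^{-t}$, so that $(1-y)/y=\sinh^2\xi$. Let $\xi_i\geq0$ correspond to $t_i$. For $g\in E$, the function $H(\xi)=\mathbf e_t(g)$ is even, and integration by parts shows that $\ell(g)=\lambda(H)$, where
\[
\lambda(H)=2\int_0^{1/d}\big(H(\xi)-H(0)\big)\coth\xi\,d\xi+2\int_{1/d}^\infty H(\xi)\coth\xi\,d\xi.
\]

We first represent $\lambda$ on the space $\mathcal H$ of real even Schwartz functions whose Fourier transform vanishes outside $[-d,d]$. Put
\[
\omega(\xi)=(1+d|\xi|)^{-1/2}(1+|\xi|)^{-1},\qquad\|H\|_\omega=\sup|H|/\omega,
\]
and note that $\omega(\xi-v)\leq(1+d|v|)^{3/2}\omega(\xi)$. Fix a Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$. Every $H\in\mathcal H$ is its own convolution with $d\,k(d\,\cdot)$, whence $\|H'\|_\omega\leq Cd\|H\|_\omega$. Since $\int_{1/d}^\infty\omega(\xi)\coth\xi\,d\xi\leq C$, we obtain $|\lambda(H)|\leq C\|H\|_\omega$. Every $\xi\geq0$ is within $1/(Ad)$ of a node, so we also obtain
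\[
\|H\|_\omega\leq2\sup_i\frac{|H(\xi_i)|}{\omega(\xi_i)}+\frac CA\|H\|_\omega,
\]
with $C$ independent of $A$. For large $A$, it follows that $|\lambda(H)|\leq C\sup_i|H(\xi_i)|/\omega(\xi_i)$ on $\mathcal H$. We apply the Hahn-Banach theorem in the space of sequences tending to zero. It provides numbers $a_i$ such that
\begin{equation}\label{HB}
\sum_i|a_i|\omega(\xi_i)\leq C,\qquad\lambda(H)=\sum_ia_iH(\xi_i)\quad\text{for all }H\in\mathcal H.
\end{equation}
Now $|J_i|\geq cd^{-2}(1+d\xi_i)/(1+\xi_i)$, $|t_i-2\xi_i|\leq C$ and $1/\beta>1/2$. Hence \eqref{HB} implies both bounds in \eqref{quad2}.

For $g=Q_r$, we have
\[
H(\xi)=(\cosh\xi)^{2-2\kappa}\int_0^1Q_r\Big(\frac{y}{\cosh^2\xi}\Big)w(dy).
\]
By Lemma \ref{L-poly}(d), $H$ extends analytically to a strip $|\mathrm{Im}\,\xi|\leq c$, on which it is bounded by $CDe^{-c|\mathrm{Re}\,\xi|}$, uniformly in $r\in I$. Its Fourier transform and the first two derivatives of that transform are thus bounded by $CDe^{-c|v|}$ at frequency $v$. Cutting the transform off smoothly between $d/2$ and $d$ produces $\widetilde H\in\mathcal H$ with
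\[
(1+\xi^2)\big(|H-\widetilde H|+|H'-\widetilde H'|\big)(\xi)\leq CDe^{-cd}.
\]
By \eqref{HB}, the left-hand side of \eqref{quad1} is at most $CD\sqrt d\,e^{-cd}$. This is at most $1/n$ for large $A$.
\end{proof}

\end{document}
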